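\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\usepackage{amsmath,amssymb,booktabs}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\area}{area}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}

\numberwithin{equation}{section}

\begin{document}

\title[Dimension-free bounds for spectral variation]{Dimension-free bounds for the spectral variation of general matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

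\begin{abstract}
Let $A$ and $\wt{A}=A+E$ be complex $n\times n$ matrices. The Hoffman--Wielandt theorem bounds the $\ell^{2}$ matching distance between their spectra by $\|E\|_{F}$ when both are normal. Its known extensions to defective matrices contain a power of $n$ and a fractional power of the perturbation. We show that both can be removed if the Jordan forms of the two matrices are used together. If all Jordan blocks of $A$ and $\wt{A}$ have order at most $m$, and $\kappa$ is the product of the condition numbers of the two Jordan bases, then the distance is at most $C_{m}\kappa^{m-1/2}\|E\|_{F}$, where $C_{m}$ depends only on $m$. We also treat the case in which only $Q^{-1}AQ$ is known to be a Jordan matrix with blocks of order at most $m$. If $A$ has real spectrum and $\|Q^{-1}EQ\|_{F}\leq1$, the $\ell^{2m}$ matching distance is at most $30m\|Q^{-1}EQ\|_{F}^{1/m}$, and the index $2m$ cannot be lowered. For complex spectra the same bound holds with $21m\sqrt{n}$ in place of $30m$, and the order $\sqrt{n}$ is optimal for each $m$.
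\end{abstract}

\maketitle

\section{Introduction}

For a complex matrix $X$, we write $X^{\ast}$ for its conjugate transpose, $s_{1}(X)\geq s_{2}(X)\geq\cdots$ for its singular values, $\|X\|_{2}$ for its spectral norm, and $\|X\|_{F}$ for its Frobenius norm. The Schatten norms are $\|X\|_{S_{r}}=\big(\sum_{k}s_{k}(X)^{r}\big)^{1/r}$, and $\kappa_{2}(X)=\|X\|_{2}\|X^{-1}\|_{2}$. The nilpotent Jordan block of order $k$, with ones on the superdiagonal, is denoted by $N_{k}$. We put $\mathbf{i}=\sqrt{-1}$, $t_{+}=\max\{t,0\}$, and
\begin{displaymath}
\omega_{m}(t):=\max\big\{t^{\frac{1}{m}},\,t\big\}\qquad(t\geq0).
\end{displaymath}

Let $\{\lambda_{k}\}_{k=1}^{n}$ and $\{\wt{\lambda}_{k}\}_{k=1}^{n}$ be the eigenvalues of $A\in\C^{n\times n}$ and $\wt{A}=A+E$. Their $\ell^{q}$ matching distance is
\begin{displaymath}
\D_{q}:=\min_{\tau}\Bigg(\sum_{k=1}^{n}\big|\wt{\lambda}_{\tau(k)}-\lambda_{k}\big|^{q}\Bigg)^{\frac{1}{q}},
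\end{displaymath}
where $\tau$ runs over the permutations of $\{1,\ldots,n\}$. For normal $A$ there are three classical estimates, due to Hoffman and Wielandt~\cite{HW}, Kahan~\cite{Kahan75}, and Sun~\cite{Sun}, respectively:
\begin{equation}\label{classical}
\D_{2}\leq
\begin{cases}
\|E\|_{F}, &\text{if $\wt{A}$ is normal},\\
\sqrt{2}\,\|E\|_{F}, &\text{if the spectrum of $A$ is real},\\
\sqrt{n}\,\|E\|_{F}, &\text{in all cases}.
\end{cases}
\end{equation}
Refinements of the last two that involve the trace of $E$ were given by Xu and Zhang~\cite{XuZhang}.

For general matrices, we fix any Jordan decompositions
\begin{equation}\label{Jordan}
Q^{-1}AQ=J=\diag\big(J_{1},\ldots,J_{p}\big),\qquad\wt{Q}^{-1}\wt{A}\wt{Q}=\wt{J}=\diag\big(\wt{J}_{1},\ldots,\wt{J}_{\wt{p}}\big),
\end{equation}
where $J_{i}=\mu_{i}I+N_{m_{i}}$ and $\wt{J}_{j}=\wt{\mu}_{j}I+N_{\wt{m}_{j}}$, and we set
\begin{displaymath}
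E_{Q}=Q^{-1}EQ,\qquad\kappa=\kappa_{2}(Q)\kappa_{2}(\wt{Q}),\qquad\eta=\big(\|Q^{-1}E\wt{Q}\|_{F}\|\wt{Q}^{-1}EQ\|_{F}\big)^{\frac{1}{2}}.
\end{displaymath}
Note that $\eta\leq\sqrt{\kappa}\,\|E\|_{F}$. If $A$ and $\wt{A}$ are both diagonalizable, then
\begin{equation}\label{ZL}
\D_{2}\leq\eta.
\end{equation}
For real spectra this is due to Bhatia, Kittaneh, and Li~\cite{BKL}. For complex spectra it follows from a recent theorem of Zhang and Li~\cite[Theorem~1.1]{ZhangLi}.

The known bounds for defective matrices have a different form. If $m_{i}\leq m$ for all $i$, Song~\cite[Theorem~2.1]{Song} obtained
\begin{displaymath}
\D_{2}\leq\sqrt{n}\big(\sqrt{n-p}+1\big)\,\omega_{m}\big(\|E_{Q}\|_{F}\big).
\end{displaymath}
Xu~\cite{Xu} sharpened this estimate by optimizing a diagonal scaling of the Jordan blocks. For fixed $m$ and $\|E_{Q}\|_{F}\leq1$, the best bounds in~\cite{Xu} give
\begin{equation}\label{Xu}
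\D_{2}\leq
\begin{cases}
O\big(n^{\frac{1}{2}-\frac{1}{2m}}\big)\|E_{Q}\|_{F}^{\frac{1}{m}}, &\text{if the spectrum of $A$ is real},\\
O\big(n^{1-\frac{1}{2m}}\big)\|E_{Q}\|_{F}^{\frac{1}{m}}, &\text{in all cases}.
\end{cases}
\end{equation}
For $m\geq2$, these bounds are neither independent of $n$ nor linear in $E$.

In this paper, we extend all three estimates in~\eqref{classical} to general matrices. Our main result (Theorem~\ref{main1}) says that, if the Jordan blocks of both $A$ and $\wt{A}$ have order at most $m$, then
\begin{equation}\label{new1}
\D_{2}\leq C_{m}\,\kappa^{m-\frac{1}{2}}\|E\|_{F},
\end{equation}
where $C_{m}$ depends only on $m$. The two Jordan structures may differ, the eigenvalues may cluster in any way, and $E$ need not be small. Thus, for bounded $m$, the ratio $\D_{2}/\|E\|_{F}$ can be large only if one of the two matrices has no well-conditioned Jordan basis. Under the same assumption we also prove that $\D_{2m}\leq4\,\omega_{m}(\eta)$, which is less sensitive to $\kappa$ (Theorem~\ref{main2}).

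If nothing is known about $\wt{A}$, the exponent $1/m$ is unavoidable, and the natural distance is $\D_{2m}$. Assuming only that $m_{i}\leq m$ for all $i$, we show in Theorems~\ref{main3} and~\ref{main4} that
\begin{equation}\label{new2}
\D_{2m}\leq
\begin{cases}
30m\,\omega_{m}\big(\|E_{Q}\|_{F}\big), &\text{if the spectrum of $A$ is real},\\
21m\sqrt{n}\,\omega_{m}\big(\|E_{Q}\|_{F}\big), &\text{in all cases}.
\end{cases}
\end{equation}
The dimension enters~\eqref{new2} exactly as it enters~\eqref{classical}. Since $\D_{2}\leq n^{\frac{1}{2}-\frac{1}{2m}}\D_{2m}$, both orders in~\eqref{Xu} are consequences of~\eqref{new2}. The index $2m$ in the first line and the order $\sqrt{n}$ in the second are optimal. We do not determine the best power of $\kappa$ in~\eqref{new1} or the best dependence of the constants on $m$.

It is known that a multiple eigenvalue is locally Lipschitz under perturbations that preserve its multiplicity structure; see Kahan~\cite{Kahan72} and Zeng~\cite{Zeng}. There the constants depend on the particular matrix, whereas~\eqref{new1} is global and uniform. Our proofs use the scaling from~\cite{Song,Xu}, but we never estimate the Frobenius norm of the nilpotent part in the dimension-free results. The other borrowed ideas are credited where they occur.

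Section~\ref{sec:pre} contains four lemmas. The theorems are proved in Section~\ref{sec:main}, which ends with examples on their sharpness.

\section{Preliminaries}\label{sec:pre}

With the notation of~\eqref{Jordan}, put
\begin{displaymath}
X=Q^{-1}\wt{Q},\qquad F=Q^{-1}E\wt{Q},\qquad G=\wt{Q}^{-1}EQ,\qquad d_{ij}=\wt{\mu}_{j}-\mu_{i}.
\end{displaymath}
Then
\begin{equation}\label{Sylvester}
X\wt{J}-JX=F\quad\text{and}\quad X^{-1}J-\wt{J}X^{-1}=-G.
\end{equation}
Matrices such as $X$ and $F$ are partitioned into blocks $X_{ij},F_{ij}\in\C^{m_{i}\times\wt{m}_{j}}$, and matrices such as $X^{-1}$ and $G$ are partitioned in the transposed way. For $0<\eps\leq1$, let
\begin{displaymath}
T_{k}(\eps)=\eps^{\frac{1-k}{2}}\diag\big(1,\eps,\ldots,\eps^{k-1}\big).
\end{displaymath}
This matrix satisfies
\begin{equation}\label{scaling}
T_{k}(\eps)^{-1}N_{k}T_{k}(\eps)=\eps N_{k}\quad\text{and}\quad\|T_{k}(\eps)\|_{2}=\|T_{k}(\eps)^{-1}\|_{2}=\eps^{\frac{1-k}{2}}.
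\end{equation}
We write $T(\eps)$ and $\wt{T}(\eps)$ for the block diagonal matrices with blocks $T_{m_{i}}(\eps)$ and $T_{\wt{m}_{j}}(\eps)$, respectively. The \emph{excess} of two sets $\cI\subset\{1,\ldots,p\}$ and $\cJ\subset\{1,\ldots,\wt{p}\}$ is
\begin{displaymath}
\ex(\cI,\cJ):=\sum_{i\in\cI}m_{i}+\sum_{j\in\cJ}\wt{m}_{j}-n.
\end{displaymath}

The first lemma is a form of the duality theorem for the transportation problem.

\begin{lemma}\label{lem:dual}
Suppose that it costs $c_{ij}\geq0$ to pair an eigenvalue of $J_{i}$ with an eigenvalue of $\wt{J}_{j}$. Then there are real numbers $\varphi_{i},\psi_{j}$ with $\varphi_{i}-\psi_{j}\leq c_{ij}$ such that the least total cost of a matching of the two spectra equals
\begin{displaymath}
\int_{-\infty}^{\infty}\ex(\cI_{s},\cJ_{s})\,ds,\quad\text{where}\quad\cI_{s}=\{i:\varphi_{i}>s\},\quad\cJ_{s}=\{j:\psi_{j}<s\}.
\end{displaymath}
\end{lemma}

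\begin{proof}
The nonnegative matrices with row sums $m_{i}$ and column sums $\wt{m}_{j}$ form a polytope with integral vertices. Hence the least cost is the value of a linear program. By duality, it equals $\sum_{i}m_{i}\varphi_{i}-\sum_{j}\wt{m}_{j}\psi_{j}$ for some $\varphi_{i},\psi_{j}$ with $\varphi_{i}-\psi_{j}\leq c_{ij}$. This number is the integral of
\begin{displaymath}
\sum_{\varphi_{i}>s}m_{i}-\sum_{\psi_{j}\geq s}\wt{m}_{j}=\ex(\cI_{s},\cJ_{s}).\qedhere
\end{displaymath}
\end{proof}

The next lemma bounds the excess. Its case $\theta=0$ is contained in~\cite[Lemma~3.3]{ZhangLi}; see also~\cite{EF} for an earlier result of this kind. The point of allowing $\theta>0$ is that a term of small spectral norm can be discarded, however large its Frobenius norm may be.

\begin{lemma}\label{lem:cut}
Let $V\in\C^{n\times n}$ be nonsingular. Suppose that $V=R+H$ and $V^{-1}=R'+H'$, where $\|R\|_{2},\|R'\|_{2}\leq\theta<1$. Then, for all $\cI$ and $\cJ$,
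\begin{equation}\label{cut}
2(1-\theta)^{2}\ex(\cI,\cJ)\leq\sum_{i\in\cI}\sum_{j\in\cJ}\big(\|H_{ij}\|_{F}^{2}+\|H'_{ji}\|_{F}^{2}\big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $k=\ex(\cI,\cJ)>0$. Consider the vectors $y$ supported on the blocks in $\cJ$ for which $x=Vy$ is supported on the blocks in $\cI$. They form a space of dimension at least $k$. Regard $x$ and $y$ as vectors on these blocks, and let
\begin{displaymath}
M=\begin{pmatrix}0&V_{\cI\cJ}\\(V^{-1})_{\cJ\cI}&0\end{pmatrix}=\begin{pmatrix}0&R_{\cI\cJ}\\R'_{\cJ\cI}&0\end{pmatrix}+\begin{pmatrix}0&H_{\cI\cJ}\\H'_{\cJ\cI}&0\end{pmatrix},
\end{displaymath}
where the subscripts indicate submatrices. Then $M$ fixes $(x,y)$ and changes the sign of $(x,-y)$. So a Schur form of $M$ has at least $2k$ diagonal entries of modulus one. The first summand has spectral norm at most $\theta$. In the same orthonormal basis, the second summand therefore has $2k$ diagonal entries of modulus at least $1-\theta$. This gives~\eqref{cut}.
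\end{proof}

The following decomposition is the key to~\eqref{new1}. It says that, after scaling and up to a term of small spectral norm, an approximate intertwiner of two Jordan matrices approximately intertwines their diagonal parts.

\begin{lemma}\label{lem:split}
For each $m$ there is a constant $c_{m}\geq1$ with the following property. Let $J$ and $\wt{J}$ be Jordan matrices with blocks of order at most $m$, let $X\wt{J}-JX=F$, and let $0<\eps\leq1$. Then $T(\eps)^{-1}X\wt{T}(\eps)=R+H$, where
\begin{equation}\label{split}
\|R\|_{2}\leq c_{m}\,\eps^{\frac{1}{2}}\|X\|_{2}\quad\text{and}\quad\Bigg(\sum_{i,j}|d_{ij}|^{2}\|H_{ij}\|_{F}^{2}\Bigg)^{\frac{1}{2}}\leq c_{m}\,\eps^{1-m}\|F\|_{F}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants that depend only on $m$. Grouping the blocks by their orders divides $X$ into at most $m^{2}$ submatrices, and it suffices to decompose each of them. Thus we consider only the indices with $m_{i}=a$ and $\wt{m}_{j}=b$, where $a,b\leq m$ are fixed. Define a nilpotent operator $\cN$ on $\C^{a\times b}$ by $\cN B=BN_{b}-N_{a}B$. Then
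\begin{equation}\label{block}
F_{ij}=d_{ij}X_{ij}+\cN X_{ij}.
\end{equation}

(i) We first choose a basis of $\C^{a\times b}$. Give the position $(\alpha,\alpha')$ the \emph{weight} $\alpha'-\alpha+\frac{a-b}{2}$. Every weight lies in $\frac{1}{2}\mathbb{Z}$ and is at least $1-m$. A matrix $B$ is called homogeneous of weight $h$ if it is supported on the positions of weight $h$. In that case
\begin{displaymath}
T_{a}(\eps)^{-1}BT_{b}(\eps)=\eps^{h}B,
\end{displaymath}
and $\cN B$ is homogeneous of weight $h+1$. The kernels and ranges of the powers of $\cN$ are therefore spanned by homogeneous matrices, and the usual construction of a Jordan basis can be carried out one weight at a time. We obtain a basis, depending only on $a$ and $b$, which consists of chains
\begin{displaymath}
B_{0},\ldots,B_{L-1},\qquad\cN B_{0}=0,\qquad\cN B_{k}=B_{k-1}\quad(k\geq1),
\end{displaymath}
where $B_{k}$ is homogeneous of weight $h-k$. The numbers $L$ and $h$ depend on the chain.

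A solution of $\cN B=0$ is constant along diagonals and vanishes at the positions with $\alpha'-\alpha<\max\{0,b-a\}$. Hence $h\geq\frac{1}{2}$, unless $a=b$ and $B_{0}$ is a multiple of the identity. In this exceptional case $h=0$, and $L=1$ because every matrix in the range of $\cN$ has trace zero.

(ii) Fix a chain. Let $x_{k}=x_{k}(i,j)$ and $f_{k}=f_{k}(i,j)$ be the coefficients of $B_{k}$ in $X_{ij}$ and $F_{ij}$. Each matrix $(x_{k}(i,j))_{i,j}$ is a fixed linear combination of $ab$ submatrices of $X$, and likewise for $F$. Consequently,
\begin{equation}\label{coef}
\big\|(x_{0}(i,j))_{i,j}\big\|_{2}\leq C\|X\|_{2}\quad\text{and}\quad\big\|(f_{k}(i,j))_{i,j}\big\|_{F}\leq C\|F\|_{F}.
\end{equation}
Write $d=d_{ij}$ and $x_{L}=0$. By~\eqref{block}, $f_{k}=dx_{k}+x_{k+1}$. Solving this recurrence from either end, we get
\begin{equation}\label{recur}
x_{k}=(-d)^{k}x_{0}+\sum_{\ell<k}(-d)^{k-1-\ell}f_{\ell}=-\sum_{\ell\geq k}(-d)^{k-1-\ell}f_{\ell},
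\end{equation}
where the last expression requires $d\neq0$. Fix a smooth function $\chi:\C\to[0,1]$ that equals $1$ for $|z|\leq1$ and $0$ for $|z|\geq2$. Put $r_{0}=0$ for the exceptional chain, and
\begin{displaymath}
r_{k}=\chi(d/\eps)(-d)^{k}x_{0}
\end{displaymath}
for every other chain. Summing over all chains and all $k$, we define
\begin{displaymath}
R_{ij}=\sum\eps^{h-k}r_{k}B_{k}\quad\text{and}\quad H_{ij}=\sum\eps^{h-k}(x_{k}-r_{k})B_{k}.
\end{displaymath}
Then $R_{ij}+H_{ij}=T_{a}(\eps)^{-1}X_{ij}T_{b}(\eps)$.

(iii) To bound $R$, note that $\eps^{h-k}r_{k}=\eps^{h}g_{k}(d_{ij}/\eps)x_{0}(i,j)$ for a nonexceptional chain, where $g_{k}(z)=(-z)^{k}\chi(z)$. As in~\cite{BDM}, we use Fourier inversion:
\begin{displaymath}
g_{k}(d_{ij}/\eps)=\int_{\C}e^{-\mathbf{i}\re(\bar{\xi}\mu_{i})/\eps}\,e^{\mathbf{i}\re(\bar{\xi}\wt{\mu}_{j})/\eps}\,\widehat{g}_{k}(\xi)\,d^{2}\xi,\qquad\int_{\C}|\widehat{g}_{k}(\xi)|\,d^{2}\xi\leq C.
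\end{displaymath}
The two exponentials multiply the matrix $(x_{0}(i,j))_{i,j}$ by diagonal unitary matrices. In view of~\eqref{coef} and $h\geq\frac{1}{2}$, the matrix $(\eps^{h-k}r_{k}(i,j))_{i,j}$ has spectral norm at most $C\eps^{1/2}\|X\|_{2}$. Since $R$ is a sum of at most $ab$ Kronecker products of such matrices with the fixed matrices $B_{k}$, the first inequality in~\eqref{split} follows.

(iv) For the exceptional chain, $d(x_{0}-r_{0})=f_{0}$. For the other chains,~\eqref{recur} yields
\begin{displaymath}
x_{k}-r_{k}=\chi(d/\eps)\sum_{\ell<k}(-d)^{k-1-\ell}f_{\ell}-\big(1-\chi(d/\eps)\big)\sum_{\ell\geq k}(-d)^{k-1-\ell}f_{\ell}.
\end{displaymath}
The first term occurs only if $|d|\leq2\eps$, and the second only if $|d|\geq\eps$. Thus, for every chain,
\begin{displaymath}
|d|\,\eps^{h-k}|x_{k}-r_{k}|\leq2^{L}\sum_{\ell}\eps^{h-\ell}|f_{\ell}|\leq C\eps^{1-m}\sum_{\ell}|f_{\ell}|,
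\end{displaymath}
because $h-\ell$ is a weight. Squaring, summing over $i$ and $j$, and using~\eqref{coef}, we obtain the second inequality in~\eqref{split}.
\end{proof}

The last lemma does not involve Jordan forms. Let $\lambda_{1}(\zeta),\ldots,\lambda_{n}(\zeta)$ be the eigenvalues of $A+\zeta E$, and consider the compact set
\begin{displaymath}
\Sigma=\big\{\lambda_{k}(\zeta):1\leq k\leq n,\ \zeta\in\C,\ |\zeta|\leq2\big\}.
\end{displaymath}
When applied to the single function $g_{1}(z)=z$, the lemma bounds the matching distance in terms of imaginary parts alone. It is an analogue of M.~Riesz's theorem on conjugate functions, and we adapt the proof of that theorem by subharmonic functions, which goes back to Stein~\cite{Stein}. For the potential theory used below, and for its role in spectral theory, see~\cite{Ransford}.

\begin{lemma}\label{lem:Riesz}
Let $q\geq2$ and $h\geq0$, and let $g_{1},\ldots,g_{\nu}$ be holomorphic near $\Sigma$. If
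\begin{displaymath}
\sum_{k,\ell}\big|\im g_{\ell}(\lambda_{k}(\zeta))\big|^{q}\leq h^{q}\quad\text{for all $|\zeta|\leq2$},
\end{displaymath}
then there is a permutation $\tau$ such that
\begin{displaymath}
\Bigg(\sum_{k,\ell}\big|g_{\ell}(\wt{\lambda}_{\tau(k)})-g_{\ell}(\lambda_{k})\big|^{q}\Bigg)^{\frac{1}{q}}\leq3qh.
\end{displaymath}
\end{lemma}

\begin{proof}
Let $b=q/\sqrt{2}$ and $v(z)=b^{2}|z|^{q-2}(\im z)^{2}-|z|^{q}$. This is a $C^{2}$ function, and in polar coordinates
\begin{displaymath}
\Delta v\big(\rho e^{\mathbf{i}\vartheta}\big)=\tfrac{1}{4}q^{2}(q^{2}-4)\rho^{q-2}(1-\cos2\vartheta)\geq0.
\end{displaymath}
So $v$ is subharmonic. It is nonnegative on the imaginary axis, and Young's inequality gives
\begin{equation}\label{Young}
v(z)\leq\tfrac{2}{q}\big(b^{q}|\im z|^{q}-|z|^{q}\big).
\end{equation}
For $a\in\{0,1\}$, put $x_{k\ell}^{a}=\re g_{\ell}(\lambda_{k}(a))$ and
\begin{align*}
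w_{a}(\zeta)&=\max_{\tau}\sum_{k,\ell}v\big(g_{\ell}(\lambda_{\tau(k)}(\zeta))-x_{k\ell}^{a}\big),\\
\delta_{a}(\zeta)&=\min_{\tau}\Bigg(\sum_{k,\ell}\big|g_{\ell}(\lambda_{\tau(k)}(\zeta))-x_{k\ell}^{a}\big|^{q}\Bigg)^{\frac{1}{q}}.
\end{align*}
Both functions are continuous for $|\zeta|\leq2$. Outside a finite set, the eigenvalues can be labeled locally as holomorphic functions of $\zeta$~\cite[Chapter~II, \S1]{Kato}. There $w_{a}$ is locally a maximum of finitely many subharmonic functions. Isolated points are removable for continuous subharmonic functions, so $w_{a}$ is subharmonic for $|\zeta|<2$. Moreover, $w_{a}(a)\geq0$, and $w_{a}\leq\frac{2}{q}(b^{q}h^{q}-\delta_{a}^{q})$ by~\eqref{Young}.

Let $\sigma$ be the normalized arc length on the circle $|\zeta-\frac{1}{2}|=\frac{3}{2}$, and let $P_{a}$ be the Poisson kernel of this circle at the point $a$. Then $P_{a}\geq\frac{1}{2}$ and $\int w_{a}P_{a}\,d\sigma\geq0$. Hence
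\begin{displaymath}
\int\delta_{a}^{q}\,d\sigma\leq2\int\delta_{a}^{q}P_{a}\,d\sigma\leq2b^{q}h^{q}.
\end{displaymath}
By Minkowski's inequality, there is a point $\zeta$ on the circle with
\begin{displaymath}
\delta_{0}(\zeta)+\delta_{1}(\zeta)\leq2^{1+\frac{1}{q}}bh\leq2qh.
\end{displaymath}
Thus, after a permutation of the index $k$, the arrays $x^{0}$ and $x^{1}$ are at $\ell^{q}$ distance at most $2qh$. Restoring the imaginary parts adds at most $2h\leq qh$.
\end{proof}

\section{Main results}\label{sec:main}

All estimates below are trivial for $E=0$, so we assume that $E\neq0$ in the proofs. We begin with the extension of the Hoffman--Wielandt theorem.

\begin{theorem}\label{main1}
Let $A\in\C^{n\times n}$ and $\wt{A}=A+E$ be decomposed as in~\eqref{Jordan}, with $m_{i}\leq m$ and $\wt{m}_{j}\leq m$ for all $i$ and $j$. Then
\begin{equation}\label{up1}
\D_{2}\leq C_{m}\big(\kappa_{2}(Q)\kappa_{2}(\wt{Q})\big)^{m-\frac{1}{2}}\|E\|_{F},
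\end{equation}
where $C_{m}$ depends only on $m$.
\end{theorem}

\begin{proof}
Multiplying $Q$ and $\wt{Q}$ by scalars, we may assume that $\|Q\|_{2}=\|Q^{-1}\|_{2}$ and $\|\wt{Q}\|_{2}=\|\wt{Q}^{-1}\|_{2}$. Then
\begin{displaymath}
\|X\|_{2},\,\|X^{-1}\|_{2}\leq\sqrt{\kappa}\quad\text{and}\quad\|F\|_{F},\,\|G\|_{F}\leq\sqrt{\kappa}\,\|E\|_{F}.
\end{displaymath}
Take $\eps=(4c_{m}^{2}\kappa)^{-1}$ and $V=T(\eps)^{-1}X\wt{T}(\eps)$. Lemma~\ref{lem:split}, applied to both equations in~\eqref{Sylvester}, gives $V=R+H$ and $V^{-1}=R'+H'$ with $\|R\|_{2},\|R'\|_{2}\leq\frac{1}{2}$ and
\begin{equation}\label{HH}
\sum_{i,j}|d_{ij}|^{2}\big(\|H_{ij}\|_{F}^{2}+\|H'_{ji}\|_{F}^{2}\big)\leq2c_{m}^{2}\eps^{2-2m}\kappa\|E\|_{F}^{2}.
\end{equation}
We use Lemma~\ref{lem:dual} with $c_{ij}=|d_{ij}|^{2}$. A pair $(i,j)$ belongs to $\cI_{s}\times\cJ_{s}$ exactly when $\psi_{j}<s<\varphi_{i}$, and the set of such $s$ has length at most $|d_{ij}|^{2}$. From Lemma~\ref{lem:cut} with $\theta=\frac{1}{2}$ and~\eqref{HH}, we deduce that
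\begin{align*}
\D_{2}^{2}=\int_{-\infty}^{\infty}\ex(\cI_{s},\cJ_{s})\,ds&\leq2\sum_{i,j}|d_{ij}|^{2}\big(\|H_{ij}\|_{F}^{2}+\|H'_{ji}\|_{F}^{2}\big)\\
&\leq(4c_{m}^{2}\kappa)^{2m-1}\|E\|_{F}^{2}.
\end{align*}
This is~\eqref{up1} with $C_{m}=(2c_{m})^{2m-1}$.
\end{proof}

\begin{remark}
If $A$ and $\wt{A}$ are unitarily similar to Jordan matrices with blocks of order at most $m$, then~\eqref{up1} reads $\D_{2}\leq C_{m}\|E\|_{F}$. Normal matrices are the case $m=1$.
\end{remark}

The next estimate has explicit constants and depends on the two bases only through $\eta$. It is obtained by letting the scaling vary with the block and with the level $s$.

\begin{theorem}\label{main2}
Let $A\in\C^{n\times n}$ and $\wt{A}=A+E$ be decomposed as in~\eqref{Jordan}, with $m_{i}\leq m$ and $\wt{m}_{j}\leq\wt{m}$ for all $i$ and $j$. Put $q=m+\wt{m}$ and $\beta=\mathrm{B}\big(\frac{m+1}{q},\frac{\wt{m}+1}{q}\big)$, where $\mathrm{B}$ is Euler's beta function. Then
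\begin{equation}\label{up2}
\D_{q}\leq\inf_{0<\eps\leq1}\Big(2\eps+\sqrt{\beta}\,\eps^{1-\frac{q}{2}}\eta\Big)\leq\big(2+\sqrt{\beta}\big)\max\big\{\eta^{\frac{2}{q}},\eta\big\}.
\end{equation}
In particular, $\D_{2m}\leq4\,\omega_{m}(\eta)$ if $\wt{m}=m$.
\end{theorem}

\begin{proof}
Multiplying $\wt{Q}$ by a scalar, we may assume that $\|F\|_{F}=\|G\|_{F}=\eta$. Fix $0<\eps\leq1$ and $L>2\eps+\sqrt{\beta}\,\eps^{1-q/2}\eta$. We use Lemma~\ref{lem:dual} with
\begin{displaymath}
c_{ij}=\min\big\{|d_{ij}|/L,\,1\big\}^{q}.
\end{displaymath}
Consider a level $s$ with $\ex(\cI_{s},\cJ_{s})>0$. Both sets are then nonempty. Since $\varphi_{i}-\psi_{j}\leq1$, the numbers
\begin{displaymath}
\eps_{i}=\eps(\varphi_{i}-s)^{\frac{1}{q}}\quad(i\in\cI_{s})\qquad\text{and}\qquad\wt{\eps}_{j}=\eps(s-\psi_{j})^{\frac{1}{q}}\quad(j\in\cJ_{s})
\end{displaymath}
lie in $(0,1]$. Put $\eps_{i}=1$ and $\wt{\eps}_{j}=1$ for the remaining indices, and define a nonsingular matrix $V$ by $V_{ij}=T_{m_{i}}(\eps_{i})^{-1}X_{ij}T_{\wt{m}_{j}}(\wt{\eps}_{j})$. By~\eqref{Sylvester} and~\eqref{scaling},
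\begin{displaymath}
d_{ij}V_{ij}+\wt{\eps}_{j}V_{ij}N_{\wt{m}_{j}}-\eps_{i}N_{m_{i}}V_{ij}=T_{m_{i}}(\eps_{i})^{-1}F_{ij}T_{\wt{m}_{j}}(\wt{\eps}_{j}).
\end{displaymath}
For $(i,j)\in\cI_{s}\times\cJ_{s}$, we have $|d_{ij}|-\eps_{i}-\wt{\eps}_{j}\geq(L-2\eps)(\varphi_{i}-\psi_{j})^{1/q}$. It follows that $\|V_{ij}\|_{F}^{2}\leq w_{ij}(s)\|F_{ij}\|_{F}^{2}$, where
\begin{displaymath}
w_{ij}(s)=\frac{\eps^{2-q}}{(L-2\eps)^{2}}\cdot\frac{(\varphi_{i}-s)^{\frac{1-m}{q}}(s-\psi_{j})^{\frac{1-\wt{m}}{q}}}{(\varphi_{i}-\psi_{j})^{\frac{2}{q}}}.
\end{displaymath}
The second equation in~\eqref{Sylvester} gives $\|(V^{-1})_{ji}\|_{F}^{2}\leq w_{ij}(s)\|G_{ji}\|_{F}^{2}$ in the same way. Lemma~\ref{lem:cut} with $\theta=0$ now yields
\begin{displaymath}
\ex(\cI_{s},\cJ_{s})\leq\frac{1}{2}\sum_{i,j:\ \psi_{j}<s<\varphi_{i}}w_{ij}(s)\big(\|F_{ij}\|_{F}^{2}+\|G_{ji}\|_{F}^{2}\big),
\end{displaymath}
and this also holds when the excess is not positive. The integral of $w_{ij}$ over $(\psi_{j},\varphi_{i})$ equals $\beta\eps^{2-q}(L-2\eps)^{-2}$, whatever the length of the interval. Hence some matching has total cost at most
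\begin{displaymath}
\frac{\beta\eps^{2-q}\eta^{2}}{(L-2\eps)^{2}}<1.
\end{displaymath}
Each pair in this matching has $c_{ij}<1$, so that $c_{ij}=(|d_{ij}|/L)^{q}$. Therefore $\D_{q}<L$, which proves the first inequality in~\eqref{up2}. The second follows by taking $\eps=\min\{\eta^{2/q},1\}$. If $\wt{m}=m$, then $\beta\leq\mathrm{B}(\frac{1}{2},\frac{1}{2})=\pi<4$.
\end{proof}

\begin{remark}
For $m=\wt{m}=1$, we have $\beta=1$, and the first inequality in~\eqref{up2} becomes~\eqref{ZL}. For normal matrices it is the Hoffman--Wielandt theorem with constant one.
\end{remark}

We now drop all assumptions on $\wt{A}$. Write $J=\Lambda+N$, where $\Lambda$ is the diagonal part of $J$. By~\eqref{scaling}, for $0<\eps\leq1$ the matrix $A+\zeta E$ is similar to
\begin{equation}\label{similar}
\Lambda+\eps N+\zeta E_{\eps},\quad\text{where}\quad E_{\eps}=T(\eps)^{-1}E_{Q}T(\eps),
\end{equation}
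and $s_{k}(E_{\eps})\leq\eps^{1-m}s_{k}(E_{Q})$ for all $k$. For $m=1$, estimates of the following type are due to Kahan~\cite{Kahan75}, Gil'~\cite{Gil}, and Hansmann~\cite{Hansmann}.

\begin{theorem}\label{main3}
Let $A\in\C^{n\times n}$ have real spectrum and be decomposed as in~\eqref{Jordan}, with $m_{i}\leq m$ for all $i$. Let $E\in\C^{n\times n}$ be arbitrary. If $1<r<\infty$ and $q=mr\geq2$, then
\begin{equation}\label{up3}
\D_{q}\leq12q\bigg(\frac{q-1}{2r-2}\bigg)^{\frac{1}{q}}\omega_{m}\big(\|E_{Q}\|_{S_{r}}\big).
\end{equation}
In particular, $\D_{2m}\leq30m\,\omega_{m}\big(\|E_{Q}\|_{F}\big)$.
\end{theorem}

\begin{proof}
Fix $|\zeta|\leq2$, and put $y_{k}=|\im\lambda_{k}(\zeta)|$ and $\sigma_{k}=2s_{k}(E_{Q})$. Given $t>0$, take $\eps=\min\{t,1\}$. Let $u_{1},\ldots,u_{n}$ be an orthonormal Schur basis of the matrix in~\eqref{similar}, with diagonal entries $\lambda_{k}(\zeta)$. Since $\Lambda$ is Hermitian, we have $y_{k}\leq t+2|u_{k}^{\ast}E_{\eps}u_{k}|$. The moduli of the diagonal entries of a matrix are weakly majorized by its singular values~\cite{Bhatia}. Hence
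\begin{equation}\label{onescale}
\sum_{k}(y_{k}-2t)_{+}\leq\sum_{k}\big(\eps^{1-m}\sigma_{k}-t\big)_{+}\leq\sum_{k}\big(t^{1-m}\omega_{m}(\sigma_{k})^{m}-t\big)_{+}.
\end{equation}
For $t\leq1$, the last step uses $\sigma_{k}\leq\omega_{m}(\sigma_{k})^{m}$. For $t>1$, only the terms with $\sigma_{k}>t$ matter, and they satisfy $\sigma_{k}\leq t^{1-m}\sigma_{k}^{m}$.

We multiply~\eqref{onescale} by $t^{q-2}$ and integrate over $t>0$. As $q>m$, the result is
\begin{displaymath}
\frac{2}{q(q-1)}\sum_{k}\Big(\frac{y_{k}}{2}\Big)^{q}\leq\frac{m}{q(q-m)}\sum_{k}\omega_{m}(\sigma_{k})^{q}.
\end{displaymath}
Furthermore,
\begin{displaymath}
\sum_{k}\omega_{m}(\sigma_{k})^{q}\leq2^{q}\sum_{k}s_{k}(E_{Q})^{r}\max\{1,s_{k}(E_{Q})\}^{q-r}\leq2^{q}\omega_{m}\big(\|E_{Q}\|_{S_{r}}\big)^{q}.
\end{displaymath}
Thus Lemma~\ref{lem:Riesz} applies with $\nu=1$, $g_{1}(z)=z$, and
\begin{displaymath}
h=4\bigg(\frac{q-1}{2r-2}\bigg)^{\frac{1}{q}}\omega_{m}\big(\|E_{Q}\|_{S_{r}}\big).
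\end{displaymath}
This proves~\eqref{up3}. For $r=2$, the constant is at most $24m\cdot m^{1/(2m)}\leq30m$.
\end{proof}

\begin{remark}
The same proof gives a version without a Jordan basis. Let $A=\Lambda+N$, where $\Lambda$ is block diagonal with $m$ Hermitian blocks of any orders, $N$ is strictly block upper triangular, and $\|N\|_{2}\leq1$. For $T=\diag(I,\eps I,\ldots,\eps^{m-1}I)$, the matrix $T^{-1}NT$ is a polynomial in $\eps$ that vanishes at $0$ and has norm at most $1$ for $|\eps|=1$. By the Schwarz lemma, $\|T^{-1}NT\|_{2}\leq\eps$ for $0<\eps\leq1$. Since $T$ commutes with $\Lambda$ and $\kappa_{2}(T)=\eps^{1-m}$, we obtain~\eqref{up3} with $E$ in place of $E_{Q}$.
\end{remark}

For complex spectra, we need a theorem of Alexander~\cite{Alexander} (see also~\cite{GK}). It states that, on a compact set $\Sigma\subset\C$, the uniform distance from $\bar{z}$ to the rational functions with poles off $\Sigma$ is at most $\sqrt{\area(\Sigma)/\pi}$.

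\begin{theorem}\label{main4}
Let $A\in\C^{n\times n}$ be decomposed as in~\eqref{Jordan}, with $m_{i}\leq m$ for all $i$. Then, for every $E\in\C^{n\times n}$,
\begin{equation}\label{up4}
\D_{2m}\leq21m\sqrt{n}\,\omega_{m}\big(\|E_{Q}\|_{F}\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\langle\,\cdot\,\rangle$ denote the mean over the circle $|\zeta|=2\sqrt{e}$. For $z$ outside the spectrum of $A$, put
\begin{displaymath}
u(z)=\big\langle\log|\det(zI-A-\zeta E)|\big\rangle-\log|\det(zI-A)|.
\end{displaymath}
Jensen's formula in the variable $\zeta$ shows that $u(z)\geq0$, and that $u(z)\geq\frac{1}{2}$ if $z\in\Sigma$. The integral of $\log|z-\lambda|$ over a disk centered at $0$ and containing $\lambda$ equals $\frac{\pi}{2}|\lambda|^{2}$ plus a constant depending only on the disk. We integrate $u$ over a large disk and apply Schur's inequality to the matrix in~\eqref{similar}. This gives
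\begin{displaymath}
\frac{\area(\Sigma)}{\pi}\leq\Big\langle\sum_{k}|\lambda_{k}(\zeta)|^{2}\Big\rangle-\|\Lambda\|_{F}^{2}\leq n\eps^{2}+4e\,\eps^{2-2m}\|E_{Q}\|_{F}^{2}.
\end{displaymath}
For $\eps=n^{-\frac{1}{2m}}\min\big\{\|E_{Q}\|_{F}^{1/m},1\big\}$, the right side is strictly less than $\rho^{2}$, where
\begin{displaymath}
\rho=\sqrt{12}\,n^{\frac{1}{2}-\frac{1}{2m}}\omega_{m}\big(\|E_{Q}\|_{F}\big).
\end{displaymath}
By Alexander's theorem, some function $f$ holomorphic near $\Sigma$ satisfies $|f(z)-\bar{z}|\leq\rho$ on $\Sigma$. Let
\begin{displaymath}
g_{1}(z)=\frac{z+f(z)}{2}\quad\text{and}\quad g_{2}(z)=\frac{z-f(z)}{2\mathbf{i}}.
\end{displaymath}
On $\Sigma$, these functions differ from $\re z$ and $\im z$ by at most $\rho/2$. Hence Lemma~\ref{lem:Riesz} applies with $q=2m$ and $h=(2n)^{1/q}\rho/2$. Since $z=g_{1}(z)+\mathbf{i}g_{2}(z)$, we conclude that
\begin{displaymath}
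\D_{q}\leq2^{1-\frac{1}{q}}\cdot3qh=6m\,n^{\frac{1}{2m}}\rho.
\end{displaymath}
As $6\sqrt{12}<21$, the estimate~\eqref{up4} follows.
\end{proof}

\begin{example}
Let $0<t\leq1$, $n=km$, and
\begin{displaymath}
A=I_{k}\otimes N_{m},\qquad E=t^{m}I_{k}\otimes e_{m}e_{1}^{\ast},
\end{displaymath}
where $e_{1},\ldots,e_{m}$ is the standard basis of $\C^{m}$. The matrix $T(t)^{-1}\wt{A}T(t)$ is $t$ times a permutation matrix. We may therefore take $Q=I_{n}$ and $\wt{Q}=T(t)U$ with $U$ unitary. Then $\wt{m}=1$, and
\begin{displaymath}
\D_{q}=n^{\frac{1}{q}}t,\qquad\|E\|_{S_{r}}=k^{\frac{1}{r}}t^{m},\qquad\kappa=t^{1-m},\qquad\eta=\sqrt{k}\,t^{\frac{m+1}{2}}.
\end{displaymath}
Table~\ref{tab:sharp} expresses the distances in terms of the quantities used in our bounds.

\begin{table}[!htbp]
\centering
\begin{tabular}{@{}ccc@{}}
\toprule
Estimate & Distance & Exact value\\
\midrule
\eqref{up1} & $\D_{2}$ & $\sqrt{m}\,\kappa\|E\|_{F}$\\
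\eqref{up2} & $\D_{m+1}$ & $m^{1/(m+1)}\eta^{2/(m+1)}$\\
\eqref{up3} & $\D_{mr}$ & $m^{1/(mr)}\|E\|_{S_{r}}^{1/m}$\\
\bottomrule
\end{tabular}
\medskip
\caption{\small Exact distances for a direct sum of perturbed Jordan blocks.}
\label{tab:sharp}
\end{table}

The first row shows that $C_{m}\geq\sqrt{m}$ (take $t=1$) and that, for $m\geq2$, the best power of $\kappa$ in~\eqref{up1} lies between $1$ and $m-\frac{1}{2}$. Letting $t\to0$ in the other rows shows that the powers $\eta^{2/(m+1)}$ in~\eqref{up2} with $\wt{m}=1$, and $\|E_{Q}\|_{S_{r}}^{1/m}$ in~\eqref{up3}, cannot be improved. Finally, $\D_{q'}/\D_{q}\to\infty$ as $k\to\infty$ whenever $q'<q$. So neither of these two bounds remains dimension-free for a smaller index.
\end{example}

\begin{example}
We show that the order $\sqrt{n}$ in~\eqref{up4} is attained for each $m$. Here $c$ and $C$ denote positive constants depending only on $m$. For a polynomial $f$, let $\|f\|^{2}=\frac{1}{\pi}\int_{\C}|f(w)|^{2}e^{-|w|^{2}}d^{2}w$. The lattice $\mathbb{Z}+\mathbf{i}\mathbb{Z}$ has density greater than $1/\pi$, so the sampling theorem in~\cite{SW} gives
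\begin{equation}\label{sampling}
\|f\|^{2}\leq C\sum_{w\in\mathbb{Z}+\mathbf{i}\mathbb{Z}}|f(w)|^{2}e^{-|w|^{2}}.
\end{equation}
Let $K$ be a large integer, and let $\Gamma$ be the set of lattice points with $|w|\leq2\sqrt{K}$. If $\deg f<K$, then
\begin{displaymath}
|f(w)|^{2}\leq\|f\|^{2}\sum_{k<K}\frac{|w|^{2k}}{k!}\leq2^{K}e^{|w|^{2}/2}\|f\|^{2}.
\end{displaymath}
The points outside $\Gamma$ therefore contribute at most $C(2/e)^{K}\|f\|^{2}$ to~\eqref{sampling}. For such $f$, define two vectors in $\C^{\Gamma}$ by
\begin{displaymath}
(Uf)_{w}=\Phi_{w}(0),\qquad(Vf)_{w}=\Phi_{w}^{(m)}(0),\qquad\text{where}\quad\Phi_{w}(u)=f(w+u)e^{-\bar{w}u-|w|^{2}/2}.
\end{displaymath}
We have just seen that $\|f\|\leq C\|Uf\|_{2}$ for large $K$. Since
\begin{displaymath}
|\Phi_{w}(u)|=|f(w+u)|\,e^{-|w+u|^{2}/2}e^{|u|^{2}/2},
\end{displaymath}
Cauchy's estimates on the disjoint disks of radius $\frac{1}{2}$ about the lattice points give $\|Vf\|_{2}\leq C\|f\|$. Hence there is a matrix $B$ of rank at most $K$ with $\|B\|_{2}\leq C$ and $BUf=Vf$ whenever $\deg f<K$.

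Let $W=\diag(\bar{w})_{w\in\Gamma}$ and $f_{z}(u)=\sum_{k<K}(zu)^{k}/k!$. As $z\to0$, we have $f_{z}'=zf_{z}+O(z^{K})$ coefficientwise, and thus
\begin{displaymath}
\big((zI-W)^{m}-B\big)Uf_{z}=O(z^{K}).
\end{displaymath}
Multiplying by the adjugate and using $Uf_{0}\neq0$, we find that $\det((zI-W)^{m}-B)$ vanishes at $0$ to order at least $K$. For $t>0$, put
\begin{displaymath}
A=tW\otimes I_{m}+I\otimes N_{m}\quad\text{and}\quad E=t^{m}B\otimes e_{m}e_{1}^{\ast}.
\end{displaymath}
Then $A$ is a Jordan matrix of order $n\leq CK$, and $\|E\|_{F}\leq Ct^{m}\sqrt{K}\leq1$ for small $t$. Because
\begin{displaymath}
\det(zI-\wt{A})=\det\big((zI-tW)^{m}-t^{m}B\big),
\end{displaymath}
the matrix $\wt{A}$ has at least $K$ zero eigenvalues. For small $c$, at most $K/2$ eigenvalues of $A$ have modulus less than $ct\sqrt{K}$. Every matching therefore has at least $K/2$ pairs at distance at least $ct\sqrt{K}$. With a smaller $c$, this gives
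\begin{displaymath}
\D_{2m}\geq c\sqrt{n}\,\|E\|_{F}^{\frac{1}{m}}.
\end{displaymath}
\end{example}

\end{document}
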